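\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\pf}[1]{\bigskip\noindent{\itshape Proof of #1. }}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\bf\Large Iterated McCulloch-Pitts brains\\\rule{0pt}{20pt} and pseudorandom functions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Abstract}
\end{center}
{\small Chv\'atal, Goldsmith, and Yang proved that McCulloch-Pitts dynamical systems are not even weak pseudorandom functions. We let the observer see every neuron, but only at every $d$-th step. Under two standard cryptographic assumptions, we show that for some constant $d$ the $d$-th iterate of such a system can be a pseudorandom function in the full sense. We also show, with no assumptions, that the observer can be fooled only when looking at the right moments: for every constant $d$, at least one of the $d$ ways of sampling a trajectory fails a polynomial-time test.}
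\vspace{0.5cm}

The electroencephalogram of a healthy brain looks random, and Chv\'atal and Goldsmith~\cite{CG} asked if the McCulloch-Pitts model of the brain can be made to look random too (see also~\cite{EH}). Chv\'atal, Goldsmith, and Yang~\cite{CGY} showed that it cannot when the observer sees every neuron at every step. They also recorded a reviewer's argument that points the other way when all neurons but one are hidden and can serve as a workspace. In this note we hide no neuron. Instead, as any recording device does, we sample at a limited rate.

A {\em threshold function\/} on $\{0,1\}^n$ is the indicator of a condition $w\cdot x\ge\theta$. A {\em McCulloch-Pitts dynamical system\/}~\cite{MP} is a mapping $\Phi:\{0,1\}^n\to\{0,1\}^n$ each of whose coordinates, or {\em neurons,\/} is a threshold function. A neuron {\em fires\/} when its value is $1$. We write $\Phi^d$ for the $d$-th iterate of $\Phi$.

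A quantity is {\em negligible\/} if it tends to zero faster than every inverse polynomial. Two experiments are {\em indistinguishable\/} if circuits of polynomial size tell them apart with only negligible advantage. A {\em pseudorandom generator\/} maps a uniformly random string to a longer string that is indistinguishable from a uniformly random one. A {\em pseudorandom function\/}~\cite{GGM} is a distribution on functions that is indistinguishable from the uniform distribution on all functions by an observer who queries the function adaptively. For a {\em weak\/} pseudorandom function, the queries are random. Our first result uses two assumptions.
\begin{itemize}
\item[(A)] For some positive integers $a,D$, there is a pseudorandom function from $\{0,1\}^\lambda$ to $\{0,1\}$ whose members are computed by threshold circuits of depth $D$ with at most $\lambda^a$ gates.
\item[(B)] For some $\kappa>0$, there is a pseudorandom generator that stretches $\lambda$ bits to $\lambda^{1+\kappa}$ bits and in which each output bit depends on a bounded number of input bits.
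\end{itemize}
Assumption (A) follows from the decisional Diffie-Hellman assumption~\cite{NR}; for another source, see~\cite{AR}. For (B), see~\cite{IKOS,AK}.

\begin{thm}\label{thm.yes}
Assume {\rm (A)} and {\rm (B)}. Then there are a constant $d$ and, for every large $n$, a distribution on McCulloch-Pitts dynamical systems $\Phi:\{0,1\}^n\to\{0,1\}^n$ such that $\Phi^d$ is a pseudorandom function.
\end{thm}

In particular, for every initial state $x$, polynomially many states $\Phi^d(x)$, $\Phi^{2d}(x),\ldots$ are indistinguishable from independent uniformly random strings. Assumption (A) is necessary for this theorem, since each bit of $\Phi^d$ is computed by a threshold circuit of depth $d$ with at most $dn$ gates.

Our second result extends the negative answer of~\cite{CGY} from consecutive states to every constant sampling interval, provided that the observer may start at any moment. To state it, encode bits by $\pm1$. Call a random vector in $\{-1,1\}^n$ or in $\{-1,1\}^{2n}$ {\em $k$-flat\/} if every product of at least one and at most $k$ of its coordinates has expectation at most $n^{-2k}$ in absolute value. A sequence $y^0,\ldots,y^m$ of states {\em passes test $k$\/} if $(y^I,y^{I+1})$ is $k$-flat when $I$ is uniform in $\{0,\ldots,m-1\}$. For fixed $k$, this can be checked deterministically in polynomial time.

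\begin{thm}\label{thm.no}
For every positive integer $d$ there is a $k$ such that, whenever $n$ is large and $m\ge n^{4k+1}$,
\begin{itemize}
\item[{\rm (i)}] for every McCulloch-Pitts dynamical system $\Phi$ with $n$ neurons and every state $x$, at least one of the $d$ sequences
\[
\Phi^{s}(x),\;\Phi^{s+d}(x),\;\ldots,\;\Phi^{s+md}(x)\qquad(s=0,\ldots,d-1)
\]
fails test $k$,
\item[{\rm (ii)}] a sequence of $m+1$ independent uniformly random states passes test $k$ with probability at least $1-e^{-n/3}$.
\end{itemize}
\end{thm}

Simulating circuits by iterated threshold functions is an old idea; for a recent use of it in hardness of learning, see~\cite{MJV}. Such simulations leave their workspace in the state. The difficulty in Theorem~\ref{thm.yes} is that there is nowhere to leave it: in the last step, even the neurons that keep time must turn into fresh pseudorandom bits. We get these bits from neurons that are about to be overwritten. Their current values do not affect their next values, and so they can carry a message.

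\bigskip
Let $n$ be large and put $\lambda=\lceil n^{1/(a+20)}\rceil$. Composing the generator in (B) a bounded number of times, we get a pseudorandom generator $G:\{0,1\}^\lambda\to\{0,1\}^n$ in which each output bit depends on at most $K$ input bits, with $K$ constant. A {\em seed\/} is a tuple $s=(s^0,\ldots,s^{\lambda-1})$ of $\lambda$-bit strings. Let $\Gamma_j(s)$ be the $j$-th bit of $G(s^{j\bmod\lambda})$. Then $\Gamma=(\Gamma_1,\ldots,\Gamma_n)$ is a pseudorandom generator, and so no $\Gamma_j$ is constant. Any $\lambda$ consecutive bits of $\Gamma$ depend on disjoint parts of the seed. Let $F$ map $\{0,1\}^\lambda$ to seeds by applying $\lambda^2$ independently chosen functions from (A), and put
\[
d=D+4+4^K.
\]

\begin{lem}\label{wiring}
There are a set $Z$ of $\lambda$ neurons, a set of\/ {\rm good} seeds, a random function $h:\{0,1\}^n\to\{0,1\}^\lambda$ independent of $F$, and a random McCulloch-Pitts dynamical system $\Phi$ such that
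\begin{itemize}
\item[{\rm (i)}] except with negligible probability, $\Phi^d(x)=\Gamma(F(h(x)))$ for all $x$ such that $x_Z\ne0$ and $F(h(x))$ is good,
\item[{\rm (ii)}] if $x\ne x'$, $x_Z\ne0$, and $x'_Z\ne0$, then $\Pr[h(x)=h(x')]\le 2e^{-\lambda/3}$,
\item[{\rm (iii)}] all but a negligible fraction of the seeds are good.
\end{itemize}
Circuits of polynomial size compute $h$ and recognize good seeds.
\end{lem}

\pf{Lemma~\ref{wiring}}
Put $L=\lceil n^{2/3}\rceil$ and
\[
\Omega=\{tn^2+i:\; t,i\in\mathbf{Z},\;0\le t\le d-2,\;|i|\le5\lambda L\}.
\]
The {\em auxiliary\/} neurons consist of $Z$, of a clock $c_1,\ldots,c_{d-1}$, and of layers $A_1,\ldots,A_{d-1}$. Layer $A_1$ has $\lambda^2|\Omega|$ neurons. The other layers are the gates of a threshold circuit with integer weights and thresholds, in which $A_t$ reads only $A_{t-1}$. Layers $A_2,A_3$ compute the parities of $\lambda$ independent uniformly random subsets of $A_1$. (The parity of a sum is the alternating sum of the bits $[\text{sum}\ge l]$ over $l\ge1$.) The next $D$ layers apply $F$ to these parities, so that $A_{D+3}$ holds a seed $s$. The remaining layers copy $s$. We pad the layers so that their sizes do not depend on $F$.

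The number $N$ of auxiliary neurons is $O(\lambda^4L+\lambda^{a+2})$, and so $(\lambda+1)N\le n$. Call the other neurons {\em ordinary\/} and number them $1,\ldots,n-N$. Give each auxiliary neuron $u$ a block $B_u$ of $\lambda$ consecutive ordinary neurons, with the blocks pairwise disjoint.

For each ordinary $j$, fix an assignment to the seed bits read by $\Gamma_j$ that makes $\Gamma_j=1$. Let $m_j(s)$ indicate that $s$ agrees with this assignment, and define
\[
Y_j(s)=\begin{cases}\Gamma_u(s)&\text{if $j\in B_u$ and $m_j(s)=1$,}\\ \Gamma_j(s)&\text{otherwise.}\end{cases}
\]
Then $Y_j$ depends on at most $2K$ bits and $\Gamma_j=Y_j\vee m_j$. The sum of $Y_j$ over $B_u$ equals $\sum_{B_u}\Gamma_j$ when $\Gamma_u=1$, and it equals $\sum_{B_u}(\Gamma_j-m_j)$ when $\Gamma_u=0$. For a random seed, each of these two expressions is a sum of $\lambda$ independent bits, and their means differ by at least $\lambda2^{-K}$. Choose $\theta_u\in\{\frac12,\frac32,\ldots,\lambda-\frac12\}$ nearest to the midpoint of the two means, and put
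\[
\textstyle\Delta_u(y)=\sum_{j\in B_u}y_j-\theta_u .
\]
Note that $\frac12\le|\Delta_u(y)|<\lambda$. Call $s$ {\em good\/} if, for every auxiliary $u$, we have $\Delta_u(Y(s))>0$ exactly when $\Gamma_u(s)=1$. Hoeffding's inequality gives (iii).

We wire $\Phi$ so that, from any state $x$ with $x_Z\ne0$ at time $0$, the following holds at each time $t=1,\ldots,d-1$: neuron $c_t$ fires, layer $A_t$ holds its part of the computation, and all other auxiliary neurons are silent. Each neuron outside $A_1$ will compare a fixed affine function, its {\em potential,\/} with a threshold. Through its weights on the clock, we can choose this threshold separately for the step from each time $t=1,\ldots,d-1$. A threshold of large absolute value {\em forces\/} the result of the step. A still larger weight, of either sign, on all of $Z$ forces the neuron's value at time $1$ and has no effect later.

A neuron $u$ in $Z$ or in the clock has potential $\Delta_u(y)$. It is forced to its intended values at times $1,\ldots,d-1$, and its threshold in the last step is $0$.

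A neuron $u\in A_t$ with $t\ge2$, whose gate tests $v\cdot y_{A_{t-1}}\ge\theta$, has potential $2\lambda\,v\cdot y_{A_{t-1}}+\Delta_u(y)$. In the step from time $t-1$ its threshold is $2\lambda\theta-\lambda$, and so it evaluates its gate. In the last step its threshold is $0$ and $A_{t-1}$ is silent, and so it fires exactly when $\Delta_u>0$. In all other steps it is forced to $0$.

For an ordinary neuron $j$, write $Y_j$ as a disjunction of at most $4^K$ conjunctions, each with at most $2K$ literals. Assign these conjunctions to distinct times among $D+3,\ldots,d-2$, and assign the conjunction $m_j$ to time $d-1$. If a conjunction is assigned to time $t$, let $\ell_t(y)$ be the sum of its unnegated variables minus the sum of its negated variables, read from $A_t$, and let the threshold in the step from time $t$ be the number of its unnegated variables. For other $t$, let $\ell_t=0$ and let the threshold be $1$. The potential is $2Ky_j+\sum_t\ell_t(y)$, and the neuron is forced to $0$ at time $1$. It starts firing as soon as one of its conjunctions is found true, and then it keeps firing. Hence its value is $Y_j(s)$ at time $d-1$ and $\Gamma_j(s)$ at time $d$.

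It remains to wire $A_1$. Give each $u\in A_1$ a neuron $z(u)\in Z$, using each member of $Z$ exactly $\lambda|\Omega|$ times. Choose, independently and uniformly, a number $\omega_u\in\Omega$ and a vector $w_u$ with entries $\pm1$ outside $Z$ and $0$ on $Z$. Let $u$ fire when
\[
\textstyle Q_u(y)+\omega_uy_{z(u)}\ge0,\quad\text{where}\quad Q_u(y)=w_u\cdot y+2L\Delta_u(y)-n^2\sum_{t=1}^{d-2}y_{c_t}.
\]
Let $h(x)$ consist of the $\lambda$ parities of the values that $A_1$ takes one step after state $x$. The last term of $Q_u$ keeps $u$ silent at times $2,\ldots,d-1$, and so the trajectory is as intended up to time $d-1$. The state $y$ at that time is a fixed function of $s=F(h(x))$, so it has at most $2^{\lambda^2}$ possible values. By Hoeffding's inequality, $|w_u\cdot y|<L$ for all of these values and all $u\in A_1$, except with probability at most $2n2^{\lambda^2}\exp(-n^{1/3}/2)$. This is negligible, as $\lambda^2=O(n^{1/10})$. When these bounds hold, $u$ fires in the last step exactly when $\Delta_u>0$. Now every auxiliary neuron ends with the value $\Gamma_u(s)$ whenever $s$ is good, and (i) follows.

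To prove (ii), consider two cases. If $x_Z\ne x'_Z$, take $z\in Z$ with, say, $x_z=1$ and $x'_z=0$. If $x_Z=x'_Z$, take $z\in Z$ with $x_z=x'_z=1$. Let $z(u)=z$. In the second case, the integers $Q_u(x)$ and $Q_u(x')$ differ with probability at least $1/2$, since changing one sign of $w_u$ at a place where $x,x'$ differ changes their difference. So, with probability at least $1/3$, we have $|w_u\cdot x|<L$ and, in the second case, also $Q_u(x)\ne Q_u(x')$. Then both $-Q_u(x)$ and $-Q_u(x)-1$ belong to $\Omega$. These two values of $\omega_u$ give different responses to $x$ and the same response to $x'$. Thus $u$ separates $x$ from $x'$ with probability at least $1/(3|\Omega|)$. The probability that none of the $\lambda|\Omega|$ neurons with $z(u)=z$ separates them is at most $e^{-\lambda/3}$. If one does, then all the parities agree with probability $2^{-\lambda}$.
\done

\pf{Theorem~\ref{thm.yes}}
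We follow the usual argument for hashing the input of a pseudorandom function. Choose $r\in\{0,1\}^n$ uniformly and consider the mapping $x\mapsto\Phi(x\oplus r)\oplus r$. It is again a McCulloch-Pitts dynamical system, and its $d$-th iterate is $x\mapsto\Phi^d(x\oplus r)\oplus r$. We may assume that the observer never repeats a query. Consider four ways of answering a query $x$:
\begin{enumerate}
\item by $\Gamma(s)\oplus r$ with $s=F(h(x\oplus r))$,
\item in the same way, with $F$ replaced by a uniformly random function,
\item by $\Gamma(s)\oplus r$ with a fresh uniformly random seed $s$,
\item by a fresh uniformly random string.
\end{enumerate}
Raise an alarm if some query has $(x\oplus r)_Z=0$, or if two queries have the same $h(x\oplus r)$, or if a seed that is not good is used.

In experiment 4, the queries are independent of $r$ and $h$, and so Lemma~\ref{wiring}(ii) shows that the first two kinds of alarm have negligible probability. Since $\Gamma$ is a pseudorandom generator, experiments 3 and 4 are indistinguishable even when $r$ and $h$ are revealed. Hence these alarms have negligible probability in experiment 3, and so does the third kind by Lemma~\ref{wiring}(iii). Experiments 2 and 3 proceed identically until an alarm is raised. Experiments 1 and 2, alarms included, are indistinguishable by (A). Finally, when the conclusion of Lemma~\ref{wiring}(i) holds and no alarm is raised, experiment 1 returns the values of the $d$-th iterate.
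\done

Theorem~\ref{thm.no} rests on the fact that a threshold layer whose inputs and outputs are both flat behaves like a Lipschitz mapping, however large its weights may be. We will deduce that a bounded number of such layers can be approximated by polynomials of bounded degree. Related approximations are known for networks with random or suitably bounded weights~\cite{DSV,RWL}; here flatness replaces all hypotheses on the weights.

From now on, states lie in $\{-1,1\}^n$ and threshold functions have the form $\sgn(w\cdot x-\theta)$, with $\sgn0=1$. We write $U$ for a uniformly random state, $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|_P$ for the $L^P$ norm of a random variable, and $\|\cdot\|$ for $\|\cdot\|_2$. All bounds on how large $n$ must be depend only on the parameters named in the statements.

A multilinear polynomial $p$ of degree at most $k/2$ has at most $(n+1)^{k/2}$ coefficients, and their squares add up to $\|p(U)\|^2$. Expanding $p^2$, we find that every $k$-flat $X$ satisfies
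\begin{equation}\label{iso}
\left|\,\|p(X)\|^2-\|p(U)\|^2\,\right|\le\|p(U)\|^2/n .
\end{equation}
In particular, $\|u\cdot X\|\le\sqrt2\,|u|$ for all vectors $u$. For $p=\sum_Sp_S\prod_{i\in S}x_i$ and complex $z$, put $T_zp=\sum_Sz^{|S|}p_S\prod_{i\in S}x_i$. When $-1\le z\le1$, this is the usual noise operator, an average of values of $p$. We use three published results.
\begin{itemize}
\item For every $\varepsilon>0$ there is a $k$ such that, for large $n$, all threshold functions $f$ and all $k$-flat $X$ satisfy $|\E f(X)-\E f(U)|\le\varepsilon$. This is proved for $k$-wise independent vectors in~\cite{DGJSV}, and a $k$-flat vector is within statistical distance $n^{-k}$ of a $k$-wise independent one~\cite{AGM}.
\item If $p$ has degree at most $r$ and $P\ge2$, then $\|p(U)\|_P\le P^{r/2}\|p(U)\|$ (hypercontractivity; see~\cite{OD}).
\item If $|w|=1$ and $\max_i|w_i|\le\eta$, then $w\cdot U$ lies in any given interval of length $2t$ with probability at most $t+2\eta$ (the Berry-Esseen theorem; see~\cite{OD}).
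\end{itemize}

\begin{lem}\label{heat}
For all $P>2$, $0<\rho<1$, and $\eta>0$, there is an $R$ such that, for every $n$ and every $g:\{-1,1\}^n\to[-1,1]$, some polynomial $p$ of degree at most $R$ satisfies $\|T_\rho g(U)-p(U)\|_P\le\eta$.
\end{lem}

\begin{lem}\label{lip}
For every positive integer $r$ and every $\varepsilon>0$, there are $R,k$ with the following property for large $n$. Let $q=(q_1,\ldots,q_l)$, where $l\le r$ and each $q_i$ is a polynomial of degree at most $r$ with $\|q_i(U)\|\le r$. Let $\varphi:\mathbf{R}^l\to[-1,1]$ be $r$-Lipschitz. Then there is a polynomial $p$ of degree at most $R$ such that $\|\varphi(q(X))-p(X)\|\le\varepsilon$ for all $k$-flat $X$.
\end{lem}

\begin{lem}\label{chow}
For every $\varepsilon\in(0,1)$ there is a $\tau>0$ with the following property. Let $f(x)=\sgn(w\cdot x-\theta)$ and $c=\E[f(U)U]$. Let $H=\{i:|c_i|\ge\tau\}$ and let $J$ be the complement of $H$. Then at least one of the following holds:
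\begin{itemize}
\item[{\rm (a)}] $\Pr[f(U)\ne g(U_H)]\le\varepsilon$ for some $g:\{-1,1\}^H\to\{-1,1\}$;
\item[{\rm (b)}] $w$ and $\theta$ can be scaled so that $|w_J|=1$, $\Pr[\,|w\cdot U-\theta|\le\varepsilon\,]\le3\varepsilon$, and $|w_J-c_J/\alpha|\le\varepsilon^2$ for some $\alpha\ge\tau$.
\end{itemize}
\end{lem}

\begin{lem}\label{neuron}
For every $\varepsilon>0$ there are $\tau\in(0,1)$ and $k$ with the following property for large $n$. If $f$ is a threshold function, $X$ is $k$-flat, and $b=\E[f(X)X]$, then there are a set $H\subseteq\{i:|b_i|\ge\tau\}$ and a $(1/\tau)$-Lipschitz function $\varphi:\mathbf{R}^H\times\mathbf{R}\to[-1,1]$ such that
\[
\|f(X)-\varphi(X_H,\,b\cdot X)\|\le\varepsilon .
\]
\end{lem}

\begin{lem}\label{layers}
For every integer $t\ge0$ and every $\delta>0$, there are $R,k$ with the following property for large $n$. If $\Phi$ is a McCulloch-Pitts dynamical system and $X^0,\ldots,X^t$ are $k$-flat random vectors with $X^{i+1}=\Phi(X^i)$ for all $i<t$, then there are polynomials $p_1,\ldots,p_n$ of degree at most $R$ such that
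\[
\textstyle\sum_{j=1}^n\|X^t_j-p_j(X^0)\|^2\le\delta n .
\]
\end{lem}

Lemma~\ref{heat} is a dual form of known estimates on the noise operator~\cite{MN}, and we prove it by the same complex-analytic method. Lemma~\ref{lip} is a relative of Kane's theorem~\cite{Kane} on $k$-wise independent Gaussians. Lemma~\ref{chow} is a variant of a structure theorem of O'Donnell and Servedio~\cite{OS}. We give proofs of the forms that we need.

\pf{Lemma~\ref{heat}}
We have $|T_zg(x)|\le1$ for $z\in[-1,1]$, and $\E|T_zg(U)|^2\le1$ for $|z|=1$. Let $z$ lie in the upper or lower open half of the unit disc, and let $\omega(z)$ be the harmonic measure at $z$ of the semicircle bounding that half. Let $M(x)$ be the mean of $|T_\zeta g(x)|^2$ over this semicircle with respect to normalized harmonic measure. Subharmonicity of $\log|T_zg(x)|$ and Jensen's inequality give $|T_zg(x)|^2\le M(x)^{\omega(z)}$. If $\omega(z)\le2/P$, then $|T_zg(x)|^P\le1+M(x)$, and so $\|T_zg(U)\|_P\le2$. Since $\omega(z)$ tends to $0$ as $z$ approaches $(-1,1)$, this bound holds throughout an open rectangle that contains $[0,\rho]$ and depends only on $P$ and $\rho$.

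Let $\mu$ map the unit disc conformally onto this rectangle, with $\mu(0)=0$, and write $T_{\mu(\zeta)}g=\sum_ig_i\zeta^i$. Since $\mu(0)=0$, each $g_i$ is a polynomial of degree at most $i$. Cauchy's estimate gives $\|g_i(U)\|_P\le2$. Put $\zeta=\mu^{-1}(\rho)$ and let $p$ be the real part of $\sum_{i\le R}g_i\zeta^i$. The error is at most $2\sum_{i>R}|\zeta|^i$.
\done

\pf{Lemma~\ref{lip}}
Put $M=48r^4/\varepsilon^2$ and $B=2(M+3)$. By the theorems of Arzel\`a-Ascoli and Weierstrass, a finite list of polynomials, depending only on $r$ and $\varepsilon$, includes a polynomial $\pi$ that is within $\varepsilon/4$ of $\varphi$ on $[-B,B]^l$. Hence there are $C,m$, depending only on $r$ and $\varepsilon$, such that $\pi$ has degree at most $m$ and $|\varphi(y)-\pi(y)|\le C(\max_i|y_i|/B)^m$ outside this box. Choose an even $P\ge\max(2m,4)$ with $C^2r2^{-P}\le\varepsilon^2/8$.

Let $\chi(x)$ equal $1$ when $|q(x)|\le M$, equal $0$ when $|q(x)|\ge M+1$, and be linear in $|q(x)|$ in between. Then $\|1-\chi(U)\|\le r^{3/2}/M$. If $U'$ is a $\rho$-correlated copy of $U$, then
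\[
\|\chi(U)-T_\rho\chi(U)\|_{2P}^{2P}\le\|\chi(U)-T_\rho\chi(U)\|^2\le\E|q(U)-q(U')|^2\le2(1-\rho^r)r^3 .
\]
Taking $\rho$ close to $1$ and applying Lemma~\ref{heat}, we get a polynomial $\gamma$, of degree bounded in terms of $r$ and $\varepsilon$, with $\|\chi(U)-\gamma(U)\|_{2P}$ as small as we like. Since $|\chi q_i|\le M+1$ and $\|q_i(U)\|_{2P}\le(2P)^{r/2}r$, we can arrange that
\[
\|\gamma(U)q_i(U)\|_P\le M+2\quad\text{and}\quad\|1-\gamma(U)\|\le2r^{3/2}/M .
\]
These are bounds on the norms $\|\cdot\|$ of polynomials of bounded degree, and so \eqref{iso} applies when $k$ is large. Evaluating all polynomials at a $k$-flat $X$, we get
\[
\|\gamma q_i\|_P\le M+3,\qquad\|1-\gamma\|\le3r^{3/2}/M,\qquad\E|q|^2\le4r^3 .
\]
It follows that $\E|q-\gamma q|\le6r^3/M$, and so $\|\varphi(q)-\varphi(\gamma q)\|^2\le12r^4/M=\varepsilon^2/4$. In addition,
\[
\textstyle\|\varphi(\gamma q)-\pi(\gamma q)\|^2\le\varepsilon^2/16+C^2\sum_i\E(\gamma q_i/B)^P\le\varepsilon^2/16+C^2r2^{-P}\le\varepsilon^2/4 .
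\]
Thus $p=\pi(\gamma q)$ will do.
\done

\pf{Lemma~\ref{chow}}
We choose positive $s,\eta,\beta,\tau$ in this order, each small enough in terms of $\varepsilon$ and the previous ones. Let $V=\E\operatorname{Var}(f(U)\mid U_H)$. If $V\le\varepsilon$, then the sign of $\E[f(U)\mid U_H]$ satisfies (a). So assume that $V>\varepsilon$. Then $w_J\ne0$, and we scale so that $|w_J|=1$. Let $i\in J$ maximize $|w_i|$.

First, we claim that $|w_i|\le\eta$. Assume the contrary. Split $J\setminus\{i\}$ greedily into at most $\beta^{-2}+1$ parts, each of which is a singleton or has $\sum w_j^2\le2\beta^2$. Condition on $U_H$. Call the sum $w\cdot U-\theta-w_iU_i$ {\em high\/} if it is at least $|w_i|$, {\em low\/} if it is less than $-|w_i|$, and {\em middling\/} otherwise. Let $p_+,p_-,p_0$ be the conditional probabilities of these events. Then $\E p_0=|c_i|<\tau$ and
\[
\operatorname{Var}(f(U)\mid U_H)=4(p_++p_0/2)(p_-+p_0/2)\le4p_+p_-+2p_0 .
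\]
Resample the parts one after another. With probability $p_+p_-$, the sum starts high and ends low. In that event, it is middling at some intermediate stage, or else some step changes it by more than $2|w_i|$. A singleton cannot cause such a step. For a part with $\sum w_j^2=\sigma^2\le2\beta^2$, the step has fourth moment at most $12\sigma^4$, and so it exceeds $2\eta$ in absolute value with probability at most $2\beta^2\sigma^2/\eta^4$. Hence $p_+p_-\le(\beta^{-2}+1)p_0+2\beta^2/\eta^4$, and
\[
V\le(4\beta^{-2}+6)\tau+8\beta^2/\eta^4\le\varepsilon .
\]
This contradiction proves the claim.

Write $S=w\cdot U-\theta$. By the claim and the Berry-Esseen theorem, $S$ lies in an interval of length $2t$ with probability at most $t+2\eta$, even conditionally on $U_H$. In particular, $\Pr[|S|\le\varepsilon]\le3\varepsilon$. Obtain $S'$ from $S$ by resampling $U_J$. Then $\sgn S\ne\sgn S'$ with probability $V/2$, and $|S-S'|\le\varepsilon/8$ with probability at most $\varepsilon/4$. Therefore
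\begin{equation}\label{corr}
c_J\cdot w_J=\tfrac12\E[(\sgn S-\sgn S')(S-S')]\ge\tfrac{\varepsilon}{8}\left(\tfrac{V}{2}-\tfrac{\varepsilon}{4}\right)\ge\tfrac{\varepsilon^2}{32}.
\end{equation}
Let $\psi:\mathbf{R}\to[-1,1]$ be a smooth function that agrees with $\sgn$ outside $(-s,s)$. Put $\alpha=\E\psi'(S)$ and $C=\max|\psi''|$. We have $\|f(U)-\psi(S)\|^2\le4(s+2\eta)\le12s$. For $j\in J$, Taylor's formula shows that
\[
\E[\psi(S)U_j]=\E[(\psi(S)-\psi(S-w_jU_j))U_j]
\]
differs from $\alpha w_j$ by at most $Cw_j^2/2$. By Bessel's inequality,
\[
|c_J-\alpha w_J|\le\sqrt{12s}+C\eta/2\le\varepsilon^4/64 .
\]
Now \eqref{corr} gives $\alpha\ge\varepsilon^2/64\ge\tau$, and so $|w_J-c_J/\alpha|\le\varepsilon^2$.
\done

\pf{Lemma~\ref{neuron}}
Apply Lemma~\ref{chow} with some $\varepsilon_0<1/2$, obtaining $\tau_0$, $H$, and $J$. Note that $|H|\le\tau_0^{-2}$. Put $\tilde f(x)=g(x_H)$ in case (a). In case (b), let $\tilde f(x)$ be $(w\cdot x-\theta)/\varepsilon_0$ truncated to $[-1,1]$. The event $f(x)\ne g(x_H)$ is a disjoint union of $2^{|H|}$ events defined by threshold functions, and the event $|w\cdot x-\theta|\le\varepsilon_0$ is a difference of two such events. So the first of the three quoted results shows that, if $k$ is large, then
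\begin{equation}\label{smooth}
\|f(X)-\tilde f(X)\|^2\le8\varepsilon_0\quad\text{for all $k$-flat $X$.}
\end{equation}
We use the following observation twice. A function from $\{-1,1\}^H\times\mathbf{R}$ to $[-1,1]$ that is $\Lambda$-Lipschitz in its last argument, with $\Lambda\ge1$, is $\Lambda$-Lipschitz. Hence it extends to $\mathbf{R}^H\times\mathbf{R}$ with the same constant and range.

The observation makes $\tilde f$ a $(1/\varepsilon_0)$-Lipschitz function of $x_H$ and, in case (b), of $w_J\cdot x_J$. By Lemma~\ref{lip}, a single polynomial $p$ of bounded degree satisfies $\|f(X)-p(X)\|\le4\sqrt{\varepsilon_0}$ for all $k$-flat $X$, including $U$. For unit vectors $u$, polarization of \eqref{iso} gives $\E[p(X)\,u\cdot X]-\E[p(U)\,u\cdot U]=O(1/n)$. Therefore $|b-c|\le10\sqrt{\varepsilon_0}$ for large $n$. As $\varepsilon_0$ was arbitrary, we can make $|b-c|$ smaller than any positive constant by taking $k$ and $n$ large.

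Now fix $\varepsilon_0<1/2$ with $\sqrt{8\varepsilon_0}+3\varepsilon_0\le\varepsilon$. Take $k$ so large that \eqref{smooth} holds and $|b-c|\le\varepsilon_0^2\tau_0$, and put $\tau=\varepsilon_0\tau_0$. Then $|b_i|\ge\tau$ for all $i\in H$. In case (a), we are done. In case (b), we have $|w_J-b_J/\alpha|\le2\varepsilon_0^2$. So replacing $w_J\cdot X_J$ by $b_J\cdot X_J/\alpha$ changes $\tilde f(X)$ by at most $3\varepsilon_0$ in norm. Since $b_J\cdot X_J=b\cdot X-b_H\cdot X_H$, the result is a function of $X_H$ and $b\cdot X$ that is $(1/\tau)$-Lipschitz in its last argument. The observation completes the proof.
\done

\pf{Lemma~\ref{layers}}
We use induction on $t$, the case $t=0$ being trivial. In the induction step, write $X=X^t$ and $Y=X^{t+1}$. Put $\varepsilon=\sqrt\delta/3$ and take $\tau$ from Lemma~\ref{neuron}. Apply the induction hypothesis with $\delta'=\varepsilon^2\tau^4/8$ to get a degree $R'$. Let $q_i(X^0)$ be the orthogonal projection of $X_i$ onto the polynomials of degree at most $R'$ in $X^0$, and put $W=X-q(X^0)$. Then $\E|W|^2\le\delta'n$.

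Let $b^j=\E[Y_jX]$ be the $j$-th row of the matrix $C=\E[YX^{\top}]$. Since both $X$ and $Y$ are flat, all unit vectors $u,v$ satisfy
\[
v^{\top}Cu=\E[(v\cdot Y)(u\cdot X)]\le2 .
\]
Thus $C$ has operator norm at most $2$. Lemma~\ref{neuron} gives sets $H_j$ and functions $\varphi_j$ with $\|Y_j-\varphi_j(X_{H_j},b^j\cdot X)\|\le\varepsilon$. The rows and columns of $C$ have norm at most $2$. Hence each $H_j$ has at most $4/\tau^2$ elements, and each index belongs to at most $4/\tau^2$ of these sets. Writing $q$ for $q(X^0)$, we obtain
\begin{align*}
\sum_j\|\varphi_j(X_{H_j},b^j\cdot X)-\varphi_j(q_{H_j},b^j\cdot q)\|^2
&\le\tau^{-2}\Bigl(\sum_j\E|W_{H_j}|^2+\E|CW|^2\Bigr)\\
&\le8\tau^{-4}\delta'n=\varepsilon^2n .
\end{align*}
The variables $q_i$ and $b^j\cdot q$ are projections of $X_i$ and $b^j\cdot X$, so their norms are at most $2\sqrt2$. By \eqref{iso}, the same polynomials have norm at most $4$ at $U$. Now Lemma~\ref{lip}, with $r$ depending only on $R'$ and $\tau$, gives polynomials $p_j$ of bounded degree such that $\|\varphi_j(q_{H_j},b^j\cdot q)-p_j(X^0)\|\le\varepsilon$. The triangle inequality yields $\sum_j\|Y_j-p_j(X^0)\|^2\le9\varepsilon^2n=\delta n$. Only finitely many lower bounds on $k$ were needed, and they depend only on $t$ and $\delta$.
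\done

\pf{Theorem~\ref{thm.no}}
Take $R,k$ from Lemma~\ref{layers} with $t=d$ and $\delta=1/2$. Increasing $k$, we may assume that $k\ge2R+2$.

To prove (i), assume that all $d$ sequences pass test $k$. Let $I$ be uniform in $\{0,\ldots,m-1\}$ and put $X^t=\Phi^{t+Id}(x)$. Then $X^0,\ldots,X^d$ are $k$-flat, and so is the pair $(X^0,X^d)$. By Lemma~\ref{layers}, there is a $j$ such that the projection $p(X^0)$ of $X^d_j$ onto the polynomials of degree at most $R$ in $X^0$ satisfies $\|X^d_j-p(X^0)\|^2\le1/2$. Hence
\[
1/2\le\E[X^d_j\,p(X^0)]=\|p(X^0)\|^2\le1 .
\]
By \eqref{iso}, the absolute values of the coefficients of $p$ add up to at most $\sqrt{2(n+1)^R}$. Since $(X^0,X^d)$ is $k$-flat, it follows that
\[
\E[X^d_j\,p(X^0)]\le n^{-2k}\sqrt{2(n+1)^R}<1/2,
\]
a contradiction.

To prove (ii), fix a nonempty product of at most $k$ coordinates of $(y^i,y^{i+1})$. Its values for $i=0,\ldots,m-1$ are independent uniform signs: each is uniform given the earlier ones, since it involves a bit that they do not. By Hoeffding's inequality, their mean exceeds $n^{-2k}$ in absolute value with probability at most $2\exp(-mn^{-4k}/2)\le2e^{-n/2}$. There are at most $(2n+1)^k$ products to consider.
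\done

The same proof settles the case of reversible systems, which include the systems of period $2^n$ constructed in~\cite{CG}. If $\Phi$ is a bijection, then every $\Phi^t(U)$ is uniform, and so $(U,\Phi^d(U))$ cannot be $k$-flat. Polynomially many random examples reveal this. Therefore {\em no constant iterate of a bijective McCulloch-Pitts dynamical system is even a weak pseudorandom function,\/} whatever distribution the system is drawn from. The systems in Theorem~\ref{thm.yes} lose information and pass through conspicuously orderly states between two observations, and neither feature can be avoided.

We have made no attempt to optimize $d$ in Theorem~\ref{thm.yes} or $k$ in Theorem~\ref{thm.no}. The least possible $d$ is at least $2$ by~\cite{CGY}, and we do not know whether $\Phi^2$ can be a weak pseudorandom function. We also do not know whether assumption (B) can be dropped, in which case Theorem~\ref{thm.yes} would become an equivalence. Finally, Theorem~\ref{thm.no} shows that an observer who may start at any moment can be fooled only if the sampling interval grows with $n$. How fast it has to grow remains open.

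\begin{thebibliography}{99}\small
\bibitem{AGM} N. Alon, O. Goldreich, Y. Mansour, Almost $k$-wise independence versus $k$-wise independence, {\em Inform. Process. Lett.} 88 (2003), 107--110.
\bibitem{AK} B. Applebaum, E. Kachlon, Sampling graphs without forbidden subgraphs and unbalanced expanders with negligible error, {\em Proc. FOCS} 2019.
\bibitem{AR} B. Applebaum, P. Raykov, Fast pseudorandom functions based on expander graphs, ECCC report TR16-082.
\bibitem{CG} V. Chv\'atal, M. Goldsmith, Can brains generate random numbers?, arXiv:1208.6451.
\bibitem{CGY} V. Chv\'atal, M. Goldsmith, N. Yang, McCulloch-Pitts brains and pseudorandom functions, arXiv:1603.01573.
\bibitem{DSV} A. Daniely, N. Srebro, G. Vardi, Most neural networks are almost learnable, arXiv:2305.16508.
\bibitem{DGJSV} I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio, E. Viola, Bounded independence fools halfspaces, {\em SIAM J. Comput.} 39 (2010), 3441--3462.
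\bibitem{EH} Y. M. Elyada, D. Horn, Can dynamic neural filters produce pseudo-random sequences?, {\em Proc. ICANN} 2005, 211--216.
\bibitem{GGM} O. Goldreich, S. Goldwasser, S. Micali, How to construct random functions, {\em J. ACM} 33 (1986), 792--807.
\bibitem{IKOS} Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai, Cryptography with constant computational overhead, {\em Proc. STOC} 2008.
\bibitem{Kane} D. M. Kane, $k$-independent Gaussians fool polynomial threshold functions, arXiv:1012.1614.
\bibitem{MJV} R. Magen, N. Joshi, G. Vardi, The surprising expressivity of a single neuron with autoregressive chain-of-thought, arXiv:2610.17283.
\bibitem{MP} W. S. McCulloch, W. Pitts, A logical calculus of the ideas immanent in nervous activity, {\em Bull. Math. Biophys.} 5 (1943), 115--133.
\bibitem{MN} M. Mendel, A. Naor, Nonlinear spectral calculus and super-expanders, {\em Publ. Math. IH\'ES} 119 (2014), 1--95.
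\bibitem{NR} M. Naor, O. Reingold, Number-theoretic constructions of efficient pseudo-random functions, {\em J. ACM} 51 (2004), 231--262.
\bibitem{OD} R. O'Donnell, {\em Analysis of Boolean Functions}, Cambridge University Press, 2014.
\bibitem{OS} R. O'Donnell, R. Servedio, The Chow parameters problem, {\em SIAM J. Comput.} 40 (2011), 165--199.
\bibitem{RWL} Y. Ren, Z. Wang, J. D. Lee, Algorithmic separation between constant-depth and logarithmic-depth neural networks, arXiv:2607.25200.
\end{thebibliography}

\end{document}
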